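\documentclass[twocolumn,prl,aps]{revtex4}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\tr}[1]{\mathrm{Tr}[{#1}]}
\newcommand{\EU}[1]{\mathbb{E}[{#1}]}
\newcommand{\E}[1]{\mathrm{E}[{#1}]}
\newcommand{\op}[2]{|{#1}\rangle\langle{#2}|}
\newcommand{\cX}{\check X}
\newcommand{\erf}[1]{Eq.~(\ref{#1})}
\newcommand{\runin}[1]{\par{\em #1}.---}

\begin{document}

\title{Open-Loop Speed-ups of Quantum Filtering from a Single Variance Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Combes, Wiseman and Scott found that random instantaneous control pulses speed up an ideal continuous measurement of $J_z$ on a $D$-level system. I derive their bounds from one elementary variance identity, without evaluating any group integral. For a full-rank initial state, and in the limit of frequent pulses, random unitaries speed up the asymptotic decay of the mean impurity by exactly $2D/3$. For a full-rank diagonal initial state, and any fixed pulse spacing, random permutations speed up the asymptotic decrease of the mean log-infidelity by exactly $D(D+1)/6$.
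\end{abstract}

\maketitle

A continuous measurement yields information at a finite rate, and unitary control can raise that rate \cite{Jac03}. When $J_z$ is monitored on a $D$-level system, feedback accelerates purification by a factor of at least $\frac23(D+1)$ \cite{CJ06}, and the identification of an eigenstate by a factor of order $D^2$ \cite{CWJ08}. Combes, Wiseman and Scott (CWS) \cite{CWS} found that random pulses, chosen without looking at the measurement record, achieve the same scalings. They obtained a purification speed-up of $2D/3$ from random unitaries, and a measurement speed-up $S$ from random permutations satisfying
\begin{equation}\label{cws}
\frac{D^2(D+1)}{12(D-1)}\le S\le\frac{D(D+1)}{6}.
\end{equation}

For purification, CWS expand the drift of the impurity into three terms and contract each with a Haar integral on four copies of the Hilbert space. A separate inequality then compares the result with the impurity itself. For measurement, they introduce $D!$ noise processes and reduce these to $D$. In both cases the long-time behavior is read off from the drift near a pure state. The purification process has since been analyzed for a qubit \cite{RCMW}, and an equivalent model has been solved in every dimension through the Fokker--Planck equation for its eigenvalues \cite{GLGD}.

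In this note I show that both results follow from the variance of a single linear function of the monitored observable. Throughout, $D\ge2$, the detector is ideal and has strength $\gamma$, and the pulses are instantaneous. Let $L=1-\tr{\rho^2}$ be the impurity of the conditional state $\rho$, let $1-\Delta$ be its largest eigenvalue, and let $\mathrm E$ denote the mean over trajectories. I prove the following.

(A) Monitor a traceless observable $X$, apply pulses drawn from the Haar measure or a unitary 2-design, and take the limit of frequent pulses as CWS do. Then $L$ has drift $-\kappa B$, where
\begin{equation}\label{kB}
\kappa=\frac{8\gamma\tr{X^2}}{D^2-1},\quad B=1-2\tr{\rho^3}+\tr{\rho^2}^2 .
\end{equation}
For every initial state, $\E{L(t)}\le e^{-\kappa t}L(0)$, and the exponent is exact unless that state is pure. For $X=J_z$ and a full-rank initial state, the asymptotic speed-up is $2D/3$.

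(B) Monitor $J_z$, start from a full-rank state diagonal in its eigenbasis, and apply uniformly random permutations at any fixed spacing. Then, as $t\to\infty$,
\begin{equation}\label{resB}
\E{\ln\Delta(t)}=-\tfrac23D(D+1)\gamma t+O(\sqrt t\,).
\end{equation}
The asymptotic speed-up is $D(D+1)/6$, so \erf{cws} holds with equality on the right.

The note has three parts. The first sets up the filter and proves the variance identity. The second treats purification, where the formula for the drift and the bound on it come out of the same line. The third treats measurement and also derives the two uncontrolled rates needed for comparison. Only It\^o calculus and elementary probability are assumed.

\runin{Quantum Filtering and Isotropy}
Independent random pulses are applied at times $0,\delta t,2\delta t,\ldots$. Let $U$ be the product of those applied so far. In the frame of the control, the monitored observable is $\cX=U^\dagger XU$. In terms of the centered observable $Y=\cX-\tr{\cX\rho}I$, the stochastic master equation of Ref.~\cite{CWS} reads
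\begin{align}
d\rho={}&\gamma\,(2Y\rho Y-Y^2\rho-\rho Y^2)\,dt\nonumber\\
&+\sqrt{2\gamma}\,(Y\rho+\rho Y)\,dw,\label{sme}
\end{align}
where $w$ is a Wiener process. If the pulses are uniform on a group, the successive values of $U$ are also independent and uniform. I write $\mathbb E$ for the average over one such $U$ at fixed $\rho$. The observable $J_z$ is traceless with unit level spacing, so $\tr{J_z^2}=D(D^2-1)/12$.

The speed-up is the time that $\E L$ (or $\E{\ln\Delta}$) needs to reach a target without control, divided by the time it needs with control. Its asymptotic value, as the target tends to $0$ (or $-\infty$), is the ratio of the long-time slopes of $\ln\E L$ (or $\E{\ln\Delta}$), controlled over uncontrolled.

In each protocol $\cX$ lies in a real vector space $\mathcal V$ with inner product $\tr{AA'}$. For the unitary group, $\mathcal V$ consists of the traceless Hermitian matrices and has dimension $D^2-1$. For permutations of the eigenbasis of $X$, it consists of the traceless real diagonal matrices and has dimension $D-1$. In both cases $\cX$ is isotropic: for all $A\in\mathcal V$,
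\begin{equation}\label{iso}
\EU{\tr{\cX A}^2}=c\,\tr{A^2},\qquad c=\frac{\tr{X^2}}{\dim\mathcal V}.
\end{equation}

This is a familiar consequence of Schur's lemma, but it is just as quick to prove directly. We may assume that $A$ is diagonal, with entries $a_i$, since in the unitary case a change of basis can be absorbed into $U$. The law of the diagonal entries $x_0,\ldots,x_{D-1}$ of $\cX$ is invariant under permutations, so
\[
\mathbb E\Big[\Big(\sum_ia_ix_i\Big)^2\Big]
=c\sum_ia_i^2+\EU{x_0x_1}\Big(\sum_ia_i\Big)^2,
\]
with $c=\EU{x_0^2-x_0x_1}$. The last term vanishes because $A$ is traceless. Summing over an orthonormal basis of $\mathcal V$ gives $\tr{X^2}=c\dim\mathcal V$, which proves \erf{iso}.

\runin{First application: Purification by Random Unitaries}
The idea is to write the drift of $L$ as a sum of squares in the eigenbasis of $\rho$, and only then to average. Combes and Jacobs \cite{CJ06} argued in this basis for their feedback protocol. For a qubit, Ruskov {\em et al.}~\cite{RCMW} used isotropy to split the drift into parts parallel and perpendicular to the state; \erf{main} below extends their splitting to every $D$. The centered form of the drift appears in Ref.~\cite{MNM}, where it is used to determine the sign.

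As in Ref.~\cite{CWS}, the limit $\delta t\to0$ is taken first. That is, $\rho$ is the diffusion whose generator is that of \erf{sme} averaged over $U$. The generator is quadratic in $\cX$. By definition a 2-design reproduces the Haar averages of such expressions, and it still does so after multiplication by the earlier pulses. It therefore gives the same diffusion.

In $-dL=2\tr{\rho\,d\rho}+\tr{(d\rho)^2}$ the terms containing $\tr{Y^2\rho^2}$ cancel, leaving
\begin{equation}\label{dL}
dL=-8\gamma\sum_{i,j}\lambda_i\lambda_j|Y_{ij}|^2\,dt-\sqrt{32\gamma}\,\tr{Y\rho^2}\,dw,
\end{equation}
where $\rho=\sum_i\lambda_i\op ii$. For $i\ne j$, the real and imaginary parts of $Y_{ij}=\cX_{ij}$ each have the form $\tr{\cX A}$ with $A\in\mathcal V$ and $\tr{A^2}=\frac12$. Hence $\EU{|Y_{ij}|^2}=c$. The diagonal entry $Y_{ii}$ has the same form with $A=\op ii-\rho$. So the averaged drift is $-8\gamma cB=-\kappa B$, with
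\begin{equation}\label{main}
B=\underbrace{\sum_{i\ne j}\lambda_i\lambda_j}_{=\,L}
+\sum_i\lambda_i^2\,\tr{(\op ii-\rho)^2}\ \ge\ L .
\end{equation}
The trace here equals $1-2\lambda_i+\tr{\rho^2}$, so this is the $B$ of \erf{kB}. It follows that $d\E L/dt\le-\kappa\E L$, and
\begin{equation}\label{upper}
\E{L(t)}\le e^{-\kappa t}L(0).
\end{equation}
For $X=J_z$ we have $\kappa=\frac23D\gamma$. Without control, a full-rank state has $\E{L(t)}=e^{-\gamma t+o(t)}$ (see Ref.~\cite{CJ06}, or the end of the next section). The speed-up is therefore at least $2D/3$. This completes the proof of the CWS bound.

CWS also give $2D/3$ as the exact value, on the grounds that $B\sim L$ near a pure state. That step needs more care, since $\E L$ can be dominated by rare trajectories that stay mixed \cite{WR06}. One comparison function settles it.

First we bound the drift and the noise in terms of $L$. We have $B\le L+L^2$, because the difference $1-3\tr{\rho^2}+2\tr{\rho^3}$ is the probability that three independent draws from $(\lambda_i)$ are distinct. Next, $\tr{Y\rho^2}=\tr{\cX A}$, where $A=\rho^2-\tr{\rho^2}\rho$ has eigenvalues $a_i=\sum_j\lambda_i\lambda_j(\lambda_i-\lambda_j)$. These obey $\sum_ia_i=0$ and $\sum_i|a_i|\le L$, so $|a_i|\le L/2$ and $\tr{A^2}\le L^2/2$. By Eqs.~(\ref{iso}) and (\ref{dL}), the quadratic variation of $L$ grows at the rate $V=4\kappa\tr{A^2}\le2\kappa L^2$.

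Now define, for $z>0$,
\begin{equation}\label{f}
f(z)=\int_0^\infty\frac{z\,e^{-u}}{z+u}\,du=ze^z\int_z^\infty\frac{e^{-u}}{u}\,du .
\end{equation}
The first form shows that $f$ is increasing and concave, with $0\le zf'\le f\le1$. The second gives $zf'=(1+z)f-z$, and differentiating this gives $z^2f''=(z+z^2)f'-f$. The drift of $f(L)$ is therefore
\[
-\kappa Bf'+\tfrac12Vf''\ge-\kappa(L+L^2)f'+\kappa L^2f''=-\kappa f .
\]
It\^o's formula applies when $L(0)>0$: the drift and noise amplitude of $L$ are bounded by multiples of $L$, so $L$ never reaches zero. The noise term has mean zero because $zf'$ is bounded. Finally, for $0<s<1$ we have $z/(z+u)\le(z/u)^s$, so $f(z)\le\Gamma(1-s)z^s$. With Jensen's inequality,
\begin{equation}\label{lower}
e^{-\kappa t}f(L(0))\le\E{f(L(t))}\le\Gamma(1-s)\,\E{L(t)}^s .
\end{equation}
As $s$ can be arbitrarily close to 1, Eqs.~(\ref{upper}) and (\ref{lower}) give $t^{-1}\ln\E{L(t)}\to-\kappa$. The speed-up is exactly $2D/3$, as claimed in (A).

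\runin{Second application: Measurement with Random Permutations}
Here $\rho=\mathrm{diag}(p_j)$ and $\cX=\mathrm{diag}(x_j)$ commute, so the filter is Bayes' rule for a classical label. I condition on that label. This method is due to Bauer, Benoist and Bernard \cite{BBB}, who allow randomly chosen measurements, and to Benoist and Pellegrini \cite{BP}. For a register of qubits, Tilloy \cite{Til} showed that random permutations attain the upper bound of Ref.~\cite{CDW}, and remarked that the order of the measurements is immaterial. What follows is the counterpart for $J_z$, with \erf{iso} in place of his combinatorics.

Draw a label $K$ with probabilities $p_j(0)>0$, and let the record be $dR=\sqrt{8\gamma}\,x_Kdt+dW$. The Wiener process $W$, the label and the pulses are independent. Given the record and the pulses, the posterior is
\[
p_j(t)\propto p_j(0)\exp\int_0^t\big(\sqrt{8\gamma}\,x_j\,dR-4\gamma x_j^2\,ds\big).
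\]
Put $\bar x=\sum_jp_jx_j$ and $dw=dR-\sqrt{8\gamma}\,\bar x\,dt$. For the observer, $w$ is a continuous martingale with $dw^2=dt$, hence a Wiener process. It\^o's formula gives $dp_j=\sqrt{8\gamma}\,p_j(x_j-\bar x)\,dw$, which is \erf{sme}. So the posterior is the conditional state, and $Z_j=\ln(p_j/p_K)$ satisfies
\begin{align}
Z_j(t)={}&Z_j(0)-4\gamma\int_0^t(x_j-x_K)^2\,ds\nonumber\\
&+\sqrt{8\gamma}\int_0^t(x_j-x_K)\,dW .\label{Z}
\end{align}

Fix $K$ and $j\ne K$. Both integrals have variance $O(t)$, the first as a sum of independent bounded terms and the second by the It\^o isometry. Under random permutations, \erf{iso} gives
\begin{equation}\label{gap}
\EU{(x_j-x_K)^2}=2c=D(D+1)/6
\end{equation}
for every $j\neq K$. Without control, the smallest value of $(x_j-x_K)^2$ is 1. Hence $M=\max_{j\ne K}Z_j$ satisfies $\E{|M+rt|}=O(\sqrt t\,)$, where $r=8\gamma c$ with control and $r=4\gamma$ without.

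To pass from $M$ to $\Delta$, note that
\[
e^{-|M|}/D\le\Delta\le1-p_K\le De^M .
\]
For the first inequality, let $j$ attain the maximum. One of $p_j$ and $p_K$ is the largest population, so it is at least $1/D$. The other is $e^{-|M|}$ times as large, and is at most $\Delta$. It follows that $|\ln\Delta+rt|\le|M+rt|+\ln D$, and so $\E{\ln\Delta}=-rt+O(\sqrt t\,)$. This gives \erf{resB}, and the ratio of the two values of $r$ is
\begin{equation}
S=2c=D(D+1)/6,
\end{equation}
which proves (B). The error terms are uniform for bounded $\delta t$, so the same value holds as $\delta t\to0$. The dependence on $\delta t$ that CWS saw in simulations is thus absent from the asymptotic speed-up.

The instantaneous bounds from which CWS obtained \erf{cws} are also contained in \erf{iso}. Where $p_0$ is the unique largest population, the choice $A=\op00-\rho$ shows that the averaged drift of $\ln\Delta$ is
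\[
-\frac{4\gamma p_0^2}{\Delta^2}\,\EU{(x_0-\bar x)^2}
=-4\gamma c\,p_0^2\Big(1+\sum_{j\ge1}\frac{p_j^2}{\Delta^2}\Big),
\]
and the bracket lies between $D/(D-1)$ and $2$.

It remains to derive the uncontrolled impurity used in (A). Without control, \erf{sme} keeps $|\rho_{jk}|^2/(p_jp_k)$ constant, where $p_j=\rho_{jj}$ in the eigenbasis of $J_z$, and the populations evolve as above. For a full-rank state these ratios are less than 1 when $j\ne k$. So $L=\sum_{j\ne k}(p_jp_k-|\rho_{jk}|^2)$ is within constant factors of $1-\sum_kp_k^2$, whose mean is $\E{1-p_K}$. In turn, $1-p_K$ is within constant factors of $\sum_{j\ne K}\min(1,e^{G_j})$, where $G_j=Z_j(t)-Z_j(0)$. Given $K$, \erf{Z} makes $G_j$ Gaussian with variance $v=8\gamma(j-K)^2t$ and mean $-v/2$. Completing the square gives
\[
\E{\min(1,e^{G_j})\,|\,K}=2\Phi(-\sqrt v/2)=e^{-v/8+o(v)},
\]
where $\Phi$ is the standard normal distribution function. Neighboring levels dominate, so $\E{L(t)}=e^{-\gamma t+o(t)}$.

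To summarize, both open-loop rates equal $8\gamma\tr{X^2}/\dim\mathcal V$. Random unitaries spread the measurement strength over $D^2-1$ directions and random permutations over $D-1$, which explains why one speed-up is linear in $D$ and the other quadratic. The purification result was proved only in the limit of frequent pulses, the setting of the analysis in Ref.~\cite{CWS}. Purification at finite pulse spacing, inefficient detection and bounded control Hamiltonians are not treated here.

\end{document}
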